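# The Oracle Complexity of Exact Byzantine Fault-Tolerance under Minimal Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of the local costs are needed for exact Byzantine fault-tolerance in a complete network of $n$ agents, up to $f<n/2$ of which are faulty. The non-faulty costs are convex and smooth, have $2f$-redundancy, and have a strongly convex average, with condition number $\kappa$. Gupta, Doan and Vaidya obtained linear convergence from projections onto the local minimum sets when $f/(n-f)$ is below roughly $1/(4\kappa^2)$. We show that this threshold can be removed, but only at an exponential price. A deterministic algorithm that uses the same projections, with unrestricted local computation, converges for every $f<n/2$. Its eventual error bound halves every $\mathrm{poly}(n,\kappa)\,(n/(n-f))^\kappa$ iterations, in any dimension. Conversely, for $\kappa\le n$ and $f\le n/3$, every randomized algorithm needs $2^{\Omega(\kappa f/n)}$ evaluations of values, gradients or projections, even if the redundancy is well conditioned. For $n=2f+2\ge2\kappa^2$, deterministic algorithms need $\Omega(2^\kappa)$ evaluations on certain high-dimensional linear sensing problems. On these problems our algorithm is optimal up to a factor $\mathrm{poly}(n)$.

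## I. Introduction

Consider a synchronous complete network on the agents $\mathcal V=\{1,\dots,n\}$, where agent $i$ holds a convex differentiable cost $Q_i:\mathbb R^d\to\mathbb R$. A fixed but unknown set of at most $f$ agents is Byzantine faulty, with $1\le f<n/2$. These agents may send arbitrary and conflicting messages. The remaining agents form the set $\mathcal H$.

**Definition 1 (Exact fault-tolerance).** An algorithm has *exact fault-tolerance* if the estimate of every non-faulty agent converges to a minimizer of $\sum_{i\in\mathcal H}Q_i$.

The standard condition under which this goal is studied is the following [2], [3].

**Definition 2 ($2f$-redundancy).** The non-faulty agents have *$2f$-redundancy* if $\sum_{i\in S}Q_i$ and $\sum_{i\in\mathcal H}Q_i$ have the same minimizers whenever $S\subseteq\mathcal H$ and $|S|\ge n-2f$.

Gupta, Doan and Vaidya [1] gave an algorithm in which an agent uses its cost only by projecting onto its minimum set. Suppose that the non-faulty gradients are $\mu$-Lipschitz and the average non-faulty cost is $\lambda$-strongly convex, and write $\kappa=\mu/\lambda$. They proved linear convergence under $2f$-redundancy together with a second condition,

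$$\frac f{n-f}<\Big(\sqrt{1+1/\kappa}-1\Big)^2\le\frac1{4\kappa^2}.\tag{1}$$

Redundancy alone already makes the solution identifiable. Any limit on improving (1) must therefore come from the cost of finding the solution. We determine this cost up to a constant factor in the exponent, and exactly in the exponent when $f$ is close to $n/2$.

### A. Summary of contributions

An *evaluation* gives an agent the value and gradient of its cost at a chosen point, and the projection of that point onto its minimum set. The *redundancy constant* $\Gamma$, defined in (3) below, measures how firmly $n-2f$ non-faulty agents determine the solution.

**Theorem (Informal).** Assume smoothness, strong convexity and $2f$-redundancy.

1. With unrestricted local computation, projections give exact fault-tolerance for every $f<n/2$. If $\Gamma<\infty$, relative error $\delta\le1/2$ costs $\mathrm{poly}(n,\kappa)\,(n/(n-f))^\kappa\log(\Gamma/\delta)$ evaluations.
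2. If $\kappa\le n$ and $f\le n/3$, randomized algorithms need $2^{\Omega(\kappa f/n)}$ evaluations, even with $d\le\kappa$ and $\Gamma=O(\kappa^{3/2})$.
3. If $n\ge2f+2$ and $n-f\ge\kappa^2$, deterministic algorithms need $\Omega(2^{\kappa f/(n-f)})$ evaluations in high dimension, once $\kappa f/(n-f)$ exceeds a constant. This holds for linear sensing with $\log\Gamma=O(\kappa\log n)$, where any two non-faulty agents determine the solution.

In the setting of part 2, a polynomial number of evaluations therefore suffices exactly when $f/n=O((\log n)/\kappa)$. For $n=2f+2$, the exponents in parts 1 and 3 agree.

### B. Related work

Zhu, Lin, Velasquez and Liu [4] analysed the iteration of [1] for constrained consensus. They require more than $2f$-redundancy, by an amount that depends on the regularity of the sets, and they ask how this gap can be reduced.

With a trusted server, gradient filters tolerate faulty fractions of order $1/\kappa$ [2], [5], [6]. The peer-to-peer method in [7] loses a further factor that depends on the dimension, and acceleration is studied in [8]. The earlier algorithms known to us that need only redundancy solve a problem for each of $\binom nf$ subsets of agents, or exchange entire costs or sets [3], [9]. The exponent in our bound depends on $n$ and $f$ only through $f/n$.

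Allouah et al. [6] proved a breakdown point under gradient dissimilarity, which is of order $1/\kappa$ for the dissimilarity bound that convex costs satisfy. That result concerns identifiability and does not assume redundancy. The NP-hardness of secure state reconstruction [10] concerns running time on explicit data. Our lower bounds are unconditional, and they apply to instances whose solution is identifiable.

Several of our tools are borrowed. Lemma 2 is a second-order condition for a hypergraph Lagrangian, in the spirit of Motzkin and Straus [11]. It is a form of the relation between hypercontractivity and maximal correlation due to Ahlswede and Gács [12]. Exponents of a similar shape arise from Brascamp–Lieb inequalities in list recovery [13]. We also use multiplicative weights [14], a resisting oracle [15], and the determinant potential familiar from linear bandits [16].

## II. The Algorithm, Its Fault-Tolerance, and Lower Bounds

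Let $X_j=\arg\min Q_j$, and let $[y]_X$ denote the projection of $y$ onto a closed convex set $X$. We write $\operatorname{avg}_{j\in H}$ for the uniform average over $H$. The agents know an upper bound $\kappa\ge\mu/\lambda$.

Each agent searches for the solution on its own, so we describe one non-faulty agent $i$. In an iteration, it sends a *query* $y$ to all agents, itself included. A non-faulty agent $j$ replies with $[y]_{X_j}$. Let $u_j(y)$ be the reply of $j$ minus $y$, taken to be zero if no reply arrives. One iteration costs the network at most $n^2$ evaluations.

A *guess* is a set $H\subseteq\mathcal V$ with $|H|\ge n-f$. Its *residual* at a query is $e_H(y)=\max_{j\in H}\|u_j(y)\|$. Let $K_H$ be the set of points $z$ that satisfy, for every query $y$ made so far,

$$\langle z-y,u_j(y)\rangle\ge\|u_j(y)\|^2\quad(j\in H),\qquad \|z-y\|^2\le\kappa\operatorname*{avg}_{j\in H}\|u_j(y)\|^2.\tag{2}$$

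These sets are compact and convex, and they shrink over time.

Put $\nu=\kappa+1$ and $\tau=1/(16\nu^2)$. For a nonempty family $\mathcal G$ of guesses with weights $\omega_H>0$, define

$$F_{\mathcal G}(q)=\sum_{H\in\mathcal G}\omega_H\prod_{j\in H}(nq_j)^{\nu/|H|}$$

on probability vectors $q\in\mathbb R^n$. Choose a maximizer $q$, and call the maximum $F^*_{\mathcal G}$. The *tilt* of $\mathcal G$ is the distribution on $\mathcal G$ that is proportional to the terms of this sum at $q$.

---

**Algorithm 1: Projection queries with tilted guesses**

In iteration $0$, query an arbitrary point $x_i^0$. For each positive value $r$ among the numbers $\|u_j(x_i^0)\|$, start a *thread* with radius $r$, family $\mathcal A=\{H:e_H(x_i^0)\le r\}$, and centers $c_H=x_i^0$.

The threads take turns, one query each, and they share the sets $K_H$. Each thread repeats the following *phase* until its family is empty.

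◇ **Step S1 (Prune).** Let $C_j=\operatorname{conv}\{c_H:j\in H\in\mathcal A\}$. Declare $H\in\mathcal A$ *open* if

$$\|y-c_H\|\le\sqrt\kappa\Big(\sqrt{\operatorname*{avg}_{j\in H}\operatorname{dist}(y,C_j)^2}+2r\Big)\quad\text{for all }y\in\mathbb R^d.\tag{P}$$

Discard the other guesses. This step makes no query.

◇ **Step S2 (Search).** An open guess is discarded as soon as $K_H$ is empty. While an open guess remains, do the following.

1. For each open $H$, set $z_H=[c_H]_{K_H}$ and $\omega_H=2^{-\|z_H-c_H\|^2/(\tau r)^2}$.
2. Let $\pi$ be the tilt of the open guesses, and let $\bar c=\mathbb E_\pi c_H$.
3. Let $\mathcal G'$ be the family of open guesses with $\|c_H-\bar c\|\le6\nu^{3/2}r$, and let $\pi'$ be its tilt.
4. Query $y=\mathbb E_{\pi'}z_H$. *Close* each open guess with $e_H(y)\le r/2$, and record $y$ as its next center.

◇ **Step S3 (Halve).** Replace $\mathcal A$ by the closed guesses with their new centers, and replace $r$ by $r/2$.

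**Estimate.** After iteration $t$, choose a past query $y$ and a guess $H$ with $K_H\neq\emptyset$ that minimize $e_H(y)$. Set $x_i^t=y$.

---

**Remark.** The algorithm stores all guesses, so its local computation is exponential in $n$. It is designed to save evaluations and messages. Where (1) holds, the algorithm of [1] is much cheaper.

### A. Fault-tolerance property

We keep the assumptions of [1]. Their remaining assumption, that a solution exists, follows from Assumption 2.

**Assumption 1 (Smoothness).** For $j\in\mathcal H$, the cost $Q_j$ is convex and $\nabla Q_j$ is $\mu$-Lipschitz.

**Assumption 2 (Strong convexity).** The function $\operatorname{avg}_{j\in\mathcal H}Q_j$ is $\lambda$-strongly convex. Its minimizer is denoted by $x^*$.

The *redundancy constant* $\Gamma$ is the least number such that

$$\|x-x^*\|\le\Gamma\max_{j\in S}\operatorname{dist}(x,X_j)\quad\text{for all }x\text{ and all }S\subseteq\mathcal H\text{ with }|S|\ge n-2f.\tag{3}$$

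We put $\Gamma=\infty$ if no such number exists. This is the reciprocal of the regularity constant in [4], taken at redundancy $2f$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and $2f$-redundancy hold. There is an integer*

$$N=O\Big(n\kappa^5(n+\kappa^5)\Big(\frac n{n-f}\Big)^{\kappa}\Big),$$

*independent of $d$, such that the following holds for every $i\in\mathcal H$, with $\delta_t=2^{-\lfloor t/N\rfloor}\|x_i^0-x^*\|$.*

*(a) If $\Gamma<\infty$, then $\|x_i^t-x^*\|\le\Gamma\delta_t$ for all $t$.*

*(b) In every execution, even if $\Gamma=\infty$, there is a time $t_0$ such that $\|x_i^t-x^*\|\le\sqrt\kappa\,\delta_t$ for all $t\ge t_0$.*

The time $t_0$ depends on the execution, and we claim no bound on it.

### B. Lower bounds

We now allow any algorithm whose agents access their costs only through evaluations. Messages, memory and computation are unrestricted. An algorithm *succeeds* if every non-faulty agent outputs a point within $\|x^*\|/(2\sqrt\kappa)$ of $x^*$.

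In our constructions the faulty agents follow the algorithm, but on a wrong cost. We count the evaluations of all $n$ agents. An instance is *admissible* if it has $2f$-redundancy and satisfies Assumptions 1 and 2 with $\mu=1$ and $\lambda=1/\kappa$.

**Theorem 2.** *Let $g=\lceil2n/\kappa\rceil$ and $k=\lfloor\min\{f,n/3\}/g\rfloor$, and assume $k\ge1$. Suppose that a randomized algorithm makes at most $T$ evaluations and succeeds with probability at least $1/2$ on every admissible instance with $d=3k$ and $\Gamma\le13k^{3/2}$. Then*

$$T+1\ge\frac1{11}\min\Big\{\frac32,\frac n{2f}\Big\}^{k}.$$

**Theorem 3.** *Let $n\ge2f+2$, $g=\lceil(n-f)/\kappa\rceil+1$ and $m=\lfloor f/g\rfloor$, and assume $m\ge1$. Every deterministic algorithm that makes at most $(2^m-2)/7$ evaluations fails on some admissible instance with $d=4^m$ and $\Gamma\le(2n)^{13m}$. In this instance the costs are quadratic, and the minimum sets of any two non-faulty agents meet only at $x^*$.*

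Started at the origin, Algorithm 1 succeeds within $N\lceil\log_2(2\Gamma\sqrt\kappa)\rceil+1$ iterations. Also, $(n/(n-f))^\kappa\le e^{\kappa f/(n-f)}$. The three theorems therefore compare as follows.

- Let $\kappa\le n$ and $f\le n/3$. In Theorem 2 we have $g\le3n/\kappa$, so $k\ge\lfloor\kappa f/(3n)\rfloor$. On admissible instances with $\Gamma\le13\kappa^{3/2}$, the complexity is thus $2^{\Theta(\kappa f/n)}$ up to factors polynomial in $n$.
- Let $n\ge2f+2$ and $n-f\ge\kappa^2$. In Theorem 3 we have $g\le(n-f)/\kappa+2$, so $m>\kappa f/(n-f)-3$. On admissible instances with $\Gamma\le(2n)^{13\kappa}$, the leading exponents in the deterministic upper and lower bounds differ by a factor of at most $\log_2e$.
- If in addition $n=2f+2$, then $m>\kappa-5$. For large $\kappa$, the deterministic complexity on that class lies between $\Omega(2^\kappa)$ and $\mathrm{poly}(n)\,2^\kappa$.

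## III. Proof of Theorem 1

We begin with two lemmas.

**Lemma 1.** *If $S\subseteq\mathcal H$ and $|S|\ge n-2f$, then $\bigcap_{j\in S}X_j=\{x^*\}$. Moreover, for every $y$,*

$$\|y-x^*\|^2\le\kappa\operatorname*{avg}_{j\in\mathcal H}\operatorname{dist}(y,X_j)^2,\tag{4}$$

*and $x^*\in K_{\mathcal H}$ at all times.*

*Proof.* By redundancy, $x^*$ minimizes the sums over both $\mathcal H$ and $\mathcal H\setminus\{j\}$. Hence $\nabla Q_j(x^*)=0$ for each $j\in\mathcal H$. The minimizers of $\sum_{j\in S}Q_j$ are therefore the points of $\bigcap_{j\in S}X_j$, which proves the first claim.

Smoothness gives $Q_j(y)-Q_j(x^*)\le\frac\mu2\operatorname{dist}(y,X_j)^2$. Averaging and using strong convexity gives (4). For $z=x^*$ and $H=\mathcal H$, the first inequality in (2) is the obtuse-angle property of projections, and the second is (4). ∎

The next lemma says that the tilt changes the weights by a bounded factor, and that under the tilt no set of replies can be very informative. Put $L=(n/(n-f))^\nu$.

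**Lemma 2.** *The tilt $\pi$ of a family $\mathcal G$ satisfies $\pi_H\le L\omega_H/F^*_{\mathcal G}$. For arbitrary vectors $(z_H)_{H\in\mathcal G}$ and $(u_j)_{j\in\mathcal V}$, with $y=\mathbb E_\pi z_H$,*

$$\mathbb E_\pi\operatorname*{avg}_{j\in H}\big(2\langle z_H-y,u_j\rangle-\|u_j\|^2\big)\le\frac1\nu\,\mathbb E_\pi\|z_H-y\|^2.\tag{5}$$

*Proof.* By the AM–GM inequality, $\prod_{j\in H}(nq_j)^{1/|H|}\le n/|H|\le n/(n-f)$. This gives the first claim.

Take real numbers $a_j$, and write $\bar a_H=\operatorname{avg}_{j\in H}a_j$. Compare the maximizer $q$ with the probability vector proportional to $q_je^{sa_j}$. Maximality gives

$$\ln\mathbb E_\pi e^{s\nu\bar a_H}-\nu\ln\mathbb E_qe^{sa_j}\le0\quad\text{for all real }s,$$

with equality at $s=0$. The first and second derivatives at $0$ yield

$$\mathbb E_\pi\bar a_H=\mathbb E_qa_j,\qquad\nu\operatorname{Var}_\pi(\bar a_H)\le\operatorname{Var}_q(a_j).$$

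Apply the inequality to each coordinate of $u_j$, and the identity to $\|u_j\|^2$. With $\bar u_H=\operatorname{avg}_{j\in H}u_j$, we obtain

$$\nu\,\mathbb E_\pi\|\bar u_H-\mathbb E_\pi\bar u_H\|^2\le\mathbb E_q\|u_j\|^2=\mathbb E_\pi\operatorname*{avg}_{j\in H}\|u_j\|^2.$$

Since $z_H-y$ has mean zero,

$$2\,\mathbb E_\pi\langle z_H-y,\bar u_H\rangle\le\frac1\nu\mathbb E_\pi\|z_H-y\|^2+\nu\,\mathbb E_\pi\|\bar u_H-\mathbb E_\pi\bar u_H\|^2.$$

The last two displays give (5). ∎

Now fix a thread and a phase. Every $H\in\mathcal A$ has $e_H(c_H)\le r$. By (2),

$$\|z-c_H\|\le\sqrt\kappa\,r\quad\text{for all }z\in K_H.\tag{6}$$

Let $W$ be the total weight of the open guesses just before a query of this thread.

**Part I: The family $\mathcal G'$ carries enough weight.** Apply (5) to the open guesses, with the points $c_H$ and the vectors $u_j=[\bar c]_{C_j}-\bar c$. Take $u_j=0$ if $C_j$ is empty. For $j\in H$ we have $c_H\in C_j$, so $\langle c_H-\bar c,u_j\rangle\ge\|u_j\|^2$. Writing $V=\mathbb E_\pi\|c_H-\bar c\|^2$, we get

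$$\mathbb E_\pi\operatorname*{avg}_{j\in H}\operatorname{dist}(\bar c,C_j)^2\le V/\nu.$$

Condition (P) at $\bar c$ and Minkowski's inequality now give $\sqrt V\le\sqrt{\kappa V/\nu}+2\sqrt\kappa\,r$. Since $1-\sqrt{\kappa/\nu}\ge1/(2\nu)$, we have $\sqrt V\le4\nu^{3/2}r$. By Markov's inequality, $\pi(\mathcal G')\ge1/2$.

The maximum of $F$ for the open guesses is at least $W$, its value at the uniform vector. At the maximizer, the terms in $\mathcal G'$ contribute at least half of the sum. Thus $F^*_{\mathcal G'}\ge W/2$, and Lemma 2 gives

$$\pi'_H\le2L\omega_H/W.\tag{7}$$

By (6), the points $z_H$ with $H\in\mathcal G'$ lie within $7\nu^{3/2}r$ of $\bar c$, and so does their mean $y$. Therefore

$$\|z_H-y\|\le Dr\quad(H\in\mathcal G'),\qquad D=14\nu^{3/2}.\tag{8}$$

**Part II: Every query makes progress.** After the replies to $y$ arrive, call $H\in\mathcal G'$ *idle* if $e_H(y)>r/2$ and the updated set $K_H$ contains a point $z'$ with $\|z'-z_H\|\le\tau r$.

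Set $u_j=u_j(y)$ if $j$ belongs to an idle guess, and $u_j=0$ otherwise. Define

$$\Phi_H=\operatorname*{avg}_{j\in H}\big(2\langle z_H-y,u_j\rangle-\|u_j\|^2\big)-\frac1\nu\|z_H-y\|^2.$$

By (5), $\mathbb E_{\pi'}\Phi_H\le0$.

Let $H$ be idle, and put $b=\|z'-y\|$. By (2), $\|u_j\|\le b$ for $j\in H$. In particular, $b>r/2$. Again by (2),

$$\operatorname*{avg}_{j\in H}\big(2\langle z'-y,u_j\rangle-\|u_j\|^2\big)\ge\operatorname*{avg}_{j\in H}\|u_j\|^2\ge b^2/\kappa.$$

Replacing $z'$ by $z_H$ lowers the left side by at most $2\tau rb\le4\tau b^2$. Also, $\|z_H-y\|^2\le(1+2\tau)^2b^2\le(1+8\tau)b^2$. Since $\nu\ge2$,

$$\Phi_H\ge\Big(\frac1\kappa-\frac1\nu-8\tau\Big)b^2\ge\frac{b^2}{2\nu^2}\ge\frac{r^2}{8\nu^2}.$$

For an idle guess, (8) gives $b\le2Dr$. Hence $\|u_j\|\le2Dr$ for every $j$, and so $\Phi_H\ge-9D^2r^2$ for every $H\in\mathcal G'$. As the mean of $\Phi_H$ is not positive, the guesses that are not idle have $\pi'$-mass at least

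$$p=\frac1{1+72\nu^2D^2}=\Omega(\nu^{-5}).$$

By (7), their total weight is at least $pW/(2L)$.

A guess that is not idle is closed, is discarded, or gets a new nearest point $z^+$ with $\|z^+-z_H\|>\tau r$. In the last case $z^+$ belongs to the old set $K_H$, so

$$\|z^+-c_H\|^2\ge\|z_H-c_H\|^2+\tau^2r^2,$$

and the weight of $H$ is at least halved. Weights never increase during a phase, including when other threads make queries. Each query of this thread therefore multiplies $W$ by at most $1-p/(4L)$.

Initially $W\le2^n$. By (6), $W\ge2^{-256\nu^5}$ as long as a guess is open. Since $L\le2(n/(n-f))^\kappa$, a phase has at most

$$N_0=O\big(\kappa^5(n+\kappa^5)(n/(n-f))^\kappa\big)$$

queries. Set $N=nN_0$.

**Final step.** We first show that some query made by iteration $t$ satisfies

$$e_{\mathcal H}(y)\le\delta_t.\tag{9}$$

This is immediate if $e_{\mathcal H}(x_i^0)=0$. Otherwise, consider the thread with initial radius $e_{\mathcal H}(x_i^0)\le\|x_i^0-x^*\|$. Its initial family contains $\mathcal H$.

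For $j\in\mathcal H$, every center used to form $C_j$ is within $r$ of the convex set $X_j$. Hence $\operatorname{dist}(y,X_j)\le\operatorname{dist}(y,C_j)+r$ for all $y$. Combining this with (4) and (6) shows that $\mathcal H$ satisfies (P). Also, $K_{\mathcal H}$ is never empty. So $\mathcal H$ is never discarded, and it is closed in every phase. There are at most $n$ threads, so this thread completes at least $\lfloor t/N\rfloor$ phases by iteration $t$. This proves (9).

By (9), the guess $H$ that defines $x_i^t$ has $e_H(x_i^t)\le\delta_t$. Thus $x_i^t$ is within $\delta_t$ of $X_j$ for all $j\in H\cap\mathcal H$. This set has at least $n-2f$ members, which proves (a).

For (b), note that after some time only guesses that are chosen infinitely often are chosen. For such a guess $H$, the nested compact sets $K_H$ have a common point $z$. At each time when $H$ is chosen, (2) gives $\|x_i^t-z\|\le\sqrt\kappa\,\delta_t$. Letting $t\to\infty$ along these times shows that $z\in X_j$ for all $j\in H\cap\mathcal H$. By Lemma 1, $z=x^*$. ∎

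## IV. Proof of Theorem 2

In both lower bounds, every cost has the form $\frac12\operatorname{dist}(\cdot,X)^2$ for a closed convex set $X$. Such a cost is convex, has a $1$-Lipschitz gradient, and has minimum set $X$. An evaluation at $y$ is determined by $[y]_X$.

Put $\sigma=(2f/(kg))^k\ge1$ and $\Theta=3^k/\sigma$. Since $kg\ge\frac k{k+1}\min\{f,n/3\}$,

$$\Theta\ge e^{-1}\min\{3/2,\,n/(2f)\}^k.$$

It suffices to prove $T+1\ge\Theta/4$. We may assume $\Theta\ge4$, and then $3kg>2f$.

**Part I: The instances.** Choose disjoint groups $G_{a,b}$ of $g$ agents each, for $1\le a\le k$ and $b\in\{1,2,3\}$. Index the coordinates of $\mathbb R^{3k}$ by the same pairs.

For a *candidate* $z\in\{1,2,3\}^k$, let $v_z$ be the indicator vector of the pairs $(a,z_a)$, and let $B_z=\bigcup_aG_{a,z_a}$. For $i\in G_{a,b}$, put $A_i=\{z:z_a\ne b\}$ and

$$Y_i=\Big\{\sum_{z\in A_i}\theta_zv_z:\ \sum_{z\in A_i}\theta_z=1,\ 0\le\theta_z\le\frac1{2\sigma}\Big\}.$$

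This set is nonempty, because $|A_i|=\frac23\Theta\sigma\ge2\sigma$.

In instance $z$, the faulty agents are those in $B_z$, and each of them uses the set $Y_i$. Every other agent in a group has $X_i=\operatorname{conv}(Y_i\cup\{v_z\})$. Agents outside the groups have $X_i=\mathbb R^{3k}$. All non-faulty sets contain $v_z$.

**Part II: The instances are admissible.** For a non-faulty $i\in G_{a,b}$, the set $X_i$ lies in the affine subspace

$$P_{a,b}=\{x:x_{a,b}=0,\ x_{a,1}+x_{a,2}+x_{a,3}=1\}.$$

By Pythagoras, $Q_i-\frac12\operatorname{dist}(\cdot,P_{a,b})^2=\frac12\operatorname{dist}([\cdot]_{P_{a,b}},X_i)^2$, which is convex.

Each block $a$ has two non-faulty groups. Within the three coordinates of the block, their subspaces are lines that meet at $60^\circ$. The corresponding two Hessians sum to a matrix with least eigenvalue $1/2$ on the block. The total non-faulty cost is therefore $(g/2)$-strongly convex, and $g/(2n)\ge1/\kappa$.

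Next, let $S\subseteq\mathcal H$ with $|S|\ge n-2f$. Suppose that $\mathcal V\setminus S$ contains $c_a$ whole groups of block $a$. Then $\sum_ac_a\le2f/g$, and the AM–GM inequality gives

$$\#\{z':B_{z'}\cap S=\emptyset\}=\prod_ac_a\le\sigma.\tag{10}$$

Let $x$ be within $\delta$ of $X_i$ for every $i\in S$. Since $3kg>2f$, some $i_0\in S$ belongs to a group. Write

$$x'=[x]_{X_{i_0}}=(1-s)v_z+s\bar x,\qquad\bar x\in Y_{i_0},\ 0\le s\le1.$$

Let $I$ be the set of pairs $(a,b)$ whose group meets $S$, so that $|I|\le2k$. By (10), at least half of the weight in $\bar x$ lies on candidates $z'$ for which $B_{z'}$ meets $S$. Hence $\sum_Ix'_{a,b}\ge s/2$.

On the other hand, $x'$ is within $2\delta$ of $P_{a,b}$ for every $(a,b)\in I$, so $x'_{a,b}\le2\delta$. It follows that $s\le8k\delta$, and

$$\|x-v_z\|\le\delta+s\sqrt{2k}\le13k^{3/2}\delta.$$

This proves $2f$-redundancy with $x^*=v_z$, and it gives $\Gamma\le13k^{3/2}$.

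**Final step.** Fix the random bits of the algorithm. Run a reference execution in which every group agent uses $Y_i$, and stop it if it attempts more than $T$ evaluations.

An evaluation at $y$ by a group agent $i$, with answer $p=[y]_{Y_i}$, *exposes* a candidate $z\in A_i$ if $\langle y-p,v_z-p\rangle>0$. It exposes fewer than $2\sigma$ candidates. Otherwise, the average of the exposed points $v_z$ would belong to $Y_i$ and would contradict the obtuse-angle property at $p$.

If $z\in A_i$ is not exposed, then $p$ is also the projection of $y$ onto $\operatorname{conv}(Y_i\cup\{v_z\})$. For all but at most $2\sigma T$ candidates, the execution on instance $z$ therefore agrees with the reference execution.

Fix one agent in $G_{1,1}$ and one in $G_{1,2}$. In every instance, at least one of them is non-faulty. Distinct points $v_z$ are at least $\sqrt2$ apart, while success requires error at most $\sqrt k/(2\sqrt\kappa)\le1/2$. The two reference outputs can thus be correct for at most two candidates in total.

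Averaging over the random bits and a uniformly random $z$, the success probability is at most

$$\frac{2\sigma T+2}{3^k}\le\frac{2(T+1)}\Theta.$$

Hence $T+1\ge\Theta/4$. ∎

## V. Proof of Theorem 3

Put $h=n-f$, $M=2^m$, $\epsilon=1/(2n)$ and $\Lambda=(2n)^m$. Then $\Lambda\ge\max\{8,M\}$. Let $T\le(M-2)/7$ bound the number of evaluations.

We construct $M$ linearly independent candidate solutions. We then answer the evaluations so that few candidates are lost, while every answer is lifted slightly into directions private to the evaluating agent. These private components produce the redundancy.

**Part I: The candidates.** In $\mathcal W=(\mathbb R^2)^{\otimes m}$, let

$$o=(1,0)^{\otimes m},\qquad v_z=\bigotimes_{a=1}^m(1,\epsilon z_a)\quad\text{for }z\in\{\pm1\}^m.$$

Then $\langle o,v_z\rangle=1$, distinct points $v_z$ are at least $2\epsilon$ apart, and

$$\|v_z-o\|^2=\|v_z\|^2-1\le2m\epsilon^2\le1/h.\tag{11}$$

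The vectors $v_z$ form a basis of $\mathcal W$. Its matrix is a tensor power of a $2\times2$ matrix with singular values $\sqrt2$ and $\sqrt2\epsilon$. The coordinate map $\theta=(\theta_z)_z$ of this basis therefore satisfies

$$\Lambda^{-1}\|w\|\le\|\theta(w)\|\le\Lambda\|w\|.\tag{12}$$

We write $\theta_Z$ for the coordinates indexed by a set $Z$.

Let $\mathcal U$ be a Euclidean space of dimension $M^2-M+1$. We identify $\mathbb R^d$ with the affine space $\{w\in\mathcal W:\langle o,w\rangle=1\}\oplus\mathcal U$, with its origin at $o$.

Choose disjoint groups $G_{a,b}$ of $g$ agents, for $1\le a\le m$ and $b=\pm1$. In instance $z$, the faulty agents are those in the groups $G_{a,-z_a}$, together with $f-mg$ fixed agents outside the groups.

For $i\in G_{a,b}$, let $Y_i=\operatorname{aff}\{v_z:z_a=b\}$. For any other agent, let $Y_i$ be the affine hull of all the $v_z$.

**Part II: The resisting oracle.** Set $c=\Lambda^{-4}$ and $\beta=\Lambda^{-6}/2$. The oracle maintains a set $Z$ of *removed* candidates. For each agent it also maintains a subspace $E_i\subseteq\mathcal W$ and a linear map $\ell_i:\mathcal W\to\mathcal U$. Initially $Z=\emptyset$, $E_i=\{0\}$ and $\ell_i=0$. Write

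$$\Sigma_i=\{x+\ell_ix:x\in Y_i\}.$$

An evaluation by agent $i$ at $y$ is handled as follows.

1. Let $x+\ell_ix=[y]_{\Sigma_i}$.
2. While some unit vector $w\in E_i+\mathbb Rx$ has $\|\theta_Z(w)\|<2c$, add to $Z$ an index $z$ that maximizes $|\theta_z(w)|$.
3. Let $\Pi$ be the orthogonal projection of $\mathbb R^Z$ onto $\theta_Z(E_i)^\perp$. Embed $\mathbb R^Z$ by an isometry $J$ into a *fresh* subspace of $\mathcal U$. This subspace is orthogonal to all earlier fresh subspaces and to all evaluation points so far, including $y$. Add $\Delta=\beta J\Pi\theta_Z$ to $\ell_i$.
4. Answer with the projection $x'+\ell_ix'$ of $y$ onto the updated $\Sigma_i$. Replace $E_i$ by $E_i+\mathbb Rx'$.

By (12), the index chosen in step 2 has $|\theta_z(w)|\ge\Lambda^{-2}>2c$. It is therefore new, and the loop ends. Step 3 is possible because $T(M+1)\le\dim\mathcal U$. We establish four properties.

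*(i) Earlier answers remain valid.* For an earlier evaluation point of agent $i$, adding $\Delta$ increases the squared distance to the point of $\Sigma_i$ above $w\in Y_i$ by $\|\Delta w\|^2$. Since $\Delta$ vanishes on $E_i$, the earlier answer stays in $\Sigma_i$ and remains the nearest point. Note also that $\ell_iv_z=0$ for $z\notin Z$.

*(ii) After step 4, $\|\theta_Z(w')\|\ge c\|w'\|$ for all $w'\in E_i$.* Let $E$ be the value of $E_i$ before step 4, and let $\varphi(w)=\|y-w-\ell_iw\|^2$ with the old map $\ell_i$. On $Y_i$ we have $\varphi(w)\ge\varphi(x)+\|w-x\|^2$, and $x'$ minimizes $\varphi(w)+\|\Delta w\|^2$. Hence

$$\|x'-x\|\le\|\Delta x\|\le\beta\Lambda\operatorname{dist}(x,E).$$

Write $w'=e+\alpha x'$ with $e\in E$, and put $w=e+\alpha x$. Since $\|w\|\ge|\alpha|\operatorname{dist}(x,E)$, we get $\|w'-w\|\le\beta\Lambda\|w\|$. By step 2 and (12),

$$\|\theta_Z(w')\|\ge(2c-\beta\Lambda^2)\|w\|=\tfrac32c\|w\|\ge c\|w'\|.$$

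*(iii) At the end, $|Z|\le7T$.* All the vectors $w$ used in step 2 lie in the span $\mathcal E$ of the points $x$ and $x'$ from all evaluations, and $\dim\mathcal E\le2T$. Consider the matrix $A$ of the quadratic form $4c^2\|w\|^2+\|\theta_Z(w)\|^2$ on $\mathcal E$.

When $z$ is removed because of $w$, the matrix determinant lemma and the Cauchy–Schwarz inequality show that $\det A$ is multiplied by at least

$$\frac{\theta_z(w)^2}{\langle w,Aw\rangle}\ge\frac{\Lambda^{-4}}{8c^2}\ge\Lambda^3.$$

Over the whole execution, $\det A$ grows by a factor of at most $(1+\Lambda^2/(4c^2))^{2T}\le\Lambda^{20T}$. Thus $3|Z|\le20T$.

*(iv) At the end, $\|e\|\le4\Lambda^{11}\|\ell_ie\|$ for all $e\in E_i$.* Number the evaluations of agent $i$ from $1$ to $s$. Let $Z_t$ and $E^t$ be the values of $Z$ and $E_i$ just after the $t$-th one, with $E^0=\{0\}$. Put $\rho=\|\ell_ie\|/\beta$.

The fresh subspaces are mutually orthogonal. So for each $t$ there is $e_{t-1}\in E^{t-1}$ with $\|\theta_{Z_t}(e-e_{t-1})\|\le\rho$. Set $e_s=e$. Because the sets $Z_t$ increase, we also have $\|\theta_{Z_t}(e-e_t)\|\le\rho$.

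Since $e_t-e_{t-1}\in E^t$, property (ii) gives $\|e_t-e_{t-1}\|\le2\rho/c$. Summing over $t$, with $e_0=0$ and $s\le\Lambda$, proves the claim.

**Part III: Completing an instance.** Fix any $z\notin Z$ at the end of the execution. Give each non-faulty agent the set

$$X_i=\operatorname{aff}\big(\{v_z\}\cup\{\text{answers given to }i\}\big)\subseteq\Sigma_i,$$

and let each faulty agent use $\Sigma_i$. All the costs are quadratic. By (i), they reproduce every answer of the oracle.

Let $\mathcal U_i$ be the sum of the fresh subspaces of agent $i$. These spaces are mutually orthogonal, and $X_i\subseteq Y_i\oplus\mathcal U_i$.

We first check strong convexity. Take a direction $w+u$, with $w\in\mathcal W$, $w\perp o$ and $u\in\mathcal U$. The Hessian form of a non-faulty $Q_i$ in this direction is at least

$$\operatorname{dist}(w,\operatorname{span}Y_i)^2+\operatorname{dist}(u,\mathcal U_i)^2.$$

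For $i\in G_{a,z_a}$, the orthogonal projection $R_a$ onto $\operatorname{span}Y_i$ acts only on the $a$-th tensor factor. The projections $R_a$ commute, and their product projects onto $\mathbb Rv_z$. Using $\langle w,v_z\rangle=\langle w,v_z-o\rangle$ and (11), we get

$$\sum_a\|w-R_aw\|^2\ge\|w\|^2-\frac{\langle w,v_z\rangle^2}{\|v_z\|^2}\ge\frac{\|w\|^2}{\|v_z\|^2}\ge\frac{\|w\|^2}{1+1/h}.$$

The sum of the $h$ non-faulty Hessian forms is therefore at least

$$\frac g{1+1/h}\|w\|^2+(h-1)\|u\|^2\ge\frac h\kappa\big(\|w\|^2+\|u\|^2\big).$$

Here we used $g\ge h/\kappa+1$ and $h-1\ge f\ge g$. So Assumption 2 holds with $\lambda=1/\kappa$, and $x^*=v_z$.

We next check redundancy. Let $i\ne j$ be non-faulty, and let $p=x+\ell_ix\in X_i$. Write $x=e+\alpha v_z$ with $e\in E_i$. Since $\langle o,x\rangle=1$, we have $x-v_z=e-\langle o,e\rangle v_z$, and so $\|x-v_z\|\le3\|e\|$. Also, $\ell_ix=\ell_ie$. By (iv),

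$$\|p-v_z\|\le13\Lambda^{11}\|\ell_ix\|\le13\Lambda^{11}\operatorname{dist}(p,X_j).$$

The last step holds because points of $X_j$ have no component in $\mathcal U_i$.

A point within $\delta$ of both $X_i$ and $X_j$ is thus within $(1+26\Lambda^{11})\delta\le\Lambda^{13}\delta$ of $v_z$. Since $n-2f\ge2$, the instance has $2f$-redundancy, with $\Gamma\le(2n)^{13m}$.

**Final step.** By (iii), at least two candidates $z\ne z'$ lie outside $Z$. Their instances are admissible and produce the same execution. Since $n>2f$, some agent is non-faulty in both. Its output is at distance at least $\epsilon$ from $v_z$ or from $v_{z'}$.

By (11) and $m\le\kappa$, success requires error at most $\epsilon\sqrt{2m}/(2\sqrt\kappa)<\epsilon$. The algorithm therefore fails on one of the two instances. ∎

## VI. Summary

Under the assumptions of [1], projections onto the local minimum sets give exact fault-tolerance for every $f<n/2$ if local computation is unrestricted. The price of dropping the threshold (1) is exponential in $\kappa f/n$. For $\kappa\le n$ and $f\le n/3$, no algorithm avoids this price, even with randomness, gradients and well-conditioned redundancy. For $n=2f+2\ge2\kappa^2$ and $\Gamma\le(2n)^{13\kappa}$, the dimension-free deterministic complexity is $2^\kappa$ up to a factor polynomial in $n$.

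We have not determined the constant in the exponent when $f/n$ is bounded away from $1/2$. We also do not know whether randomization lowers the exponent on the class of Theorem 3.
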